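# Equilibrium investment and consumption in a pairs trading market with logarithmic traders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Xiong's model of convergence trading. The spread is set by market clearing between traders with logarithmic utility of consumption, long-term investors with linear demand, and noise traders whose supply is a centred Ornstein–Uhlenbeck (OU) process. The equilibrium condition is a degenerate quasilinear equation in two variables. We assume that the fundamental risk is positive and that the discount rate is at least the interest rate. We prove that there is exactly one regular Markov equilibrium in which the traders hold between none and all of the noise supply and their position vanishes with their wealth. The horizon is infinite and no parameter has to be small. We also bound the amplification of fundamental shocks, determine where traders with little wealth destabilize the spread, and give a necessary and sufficient condition for a stationary regime.

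**Keywords:** pairs trading, spread market, equilibrium, wealth effect, Ornstein–Uhlenbeck process, degenerate elliptic equation, ergodicity.

## 1. Introduction

This paper concerns a spread market in which the investors who trade the spread also move it. Albosaily and Pergamenshchikov [1] studied the investment/consumption problem of one power-utility trader on a small time interval, the spread being a given OU process. The pure investment problem goes back to [6]. Kabanov and Kozhevnikov [10] later reduced the Hamilton–Jacobi–Bellman equation of this problem to an explicitly solvable linear one, and negative powers are treated in [12].

In these works the spread does not react to the trader. But the optimal position is proportional to wealth, so successful traders eventually narrow the spread from which they profit. It is natural to ask what the spread then becomes, and when the OU model remains valid.

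A standard model for this question is due to Xiong [18]; Kyle and Xiong [14] gave a version with two assets. These papers derive the equilibrium equation and solve it numerically. They find that losses force traders to unwind, which amplifies shocks. To our knowledge, neither existence nor uniqueness of this equilibrium has been proved. Related existence results concern models that reduce to one state variable [3, 11], or exponential utilities, which have no wealth effect [17].

Here there are two state variables, the noise supply $\theta$ and the traders' wealth $x$. If $\xi(\theta,x)$ is the traders' position, the volatility contains the factor $(1-\xi\xi_x)^{-1}$, which could a priori explode. Moreover, the equation degenerates where $\xi=0$, its leading coefficients depend on the unknown, and its domain is unbounded.

We solve the one-asset model with centred supply, positive fundamental risk and a discount rate at least equal to the interest rate. We prove existence of a Markov equilibrium, its uniqueness in the class $\mathcal X$ of Section 3, and an exact criterion for stationarity. Non-centred supply, other utilities and non-Markov equilibria are not considered.

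The method is to replace wealth by liquidation wealth, a quantity familiar from large-trader models [2]. The new equation has a cubic gradient term. However, below an explicit supersolution it is subhomogeneous under simultaneous scaling of position and liquidation wealth. This gives the missing gradient bound and, in the spirit of Krasnosel'skii [13], uniqueness. We also borrow the doubling of variables from viscosity theory [7] and a Lyapunov construction from the theory of stochastic persistence [4].

Sections 2 and 3 describe the market and its parameters. Section 4 derives the equilibrium equation and Section 5 contains the results. The equilibrium operator is studied in Section 6 and the solution is constructed in Section 7. Section 8 proves the theorems. The verification theorem and auxiliary facts are in the Appendix.

## 2. Market model

Let $W=(W^1,W^2)$ be a standard planar Wiener process with its augmented filtration. The bond pays interest at the rate $r$. The price of the risky asset, a long–short pair, is its fundamental value plus a *spread* $S_t$. One unit financed at the rate $r$ yields, cash flows included, the gain
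$$dQ_t=\sigma_0\,dW^1_t+dS_t-rS_t\,dt. \tag{2.1}$$
Noise traders supply $\theta_t$ units, where
$$d\theta_t=-\kappa\theta_t\,dt+\sigma\,dW_t^2 . \tag{2.2}$$
Long-term investors demand $-S_t/k$ units, with $k>0$. Multiplying quantities by $\sqrt k$ and dividing prices by $\sqrt k$, we may take $k=1$. If the pairs traders hold $\alpha_t$ units in total, market clearing reads
$$S_t=\alpha_t-\theta_t . \tag{2.3}$$

Each pairs trader takes $Q$ as given. A strategy $\upsilon=(\check\alpha,c)$ consists of a position and a positive consumption rate, both progressively measurable. It is *admissible* if the wealth equation
$$d\check X_t=(r\check X_t-c_t)\,dt+\check\alpha_t\,dQ_t$$
is well defined and its solution is nonnegative. The trader maximizes
$$J(\upsilon)=\mathbf E\int_0^\infty e^{-\rho t}\ln c_t\,dt,$$
where $J=-\infty$ if the negative part is not integrable. Throughout the paper we assume
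$$\kappa,\ \sigma,\ \sigma_0,\ \rho>0\qquad\text{and}\qquad 0\le r\le\rho . \tag{2.4}$$

**Definition 2.1.** A function $\xi(\theta,x)$ on $\mathbb R\times(0,\infty)$ is an *equilibrium* if there are continuous functions $\mu(\theta,x)\in\mathbb R$ and $\Gamma(\theta,x)\in\mathbb R^2$ satisfying Merton's rule
$$\xi\,|\Gamma|^2=x\mu \tag{2.5}$$
and having the following property. For every initial state there is a positive continuous adapted process $X$ such that, with $\alpha_t=\xi(\theta_t,X_t)$:

1. the gain defined by (2.1)–(2.3) satisfies $dQ_t=\mu(\theta_t,X_t)\,dt+\Gamma(\theta_t,X_t)\cdot dW_t$;
2. $X$ is the wealth of the strategy $(\alpha,\rho X)$, and this strategy maximizes $J$ among admissible strategies with initial wealth $X_0$.

**Remark 2.1.** For $\alpha=0$ the spread is the OU process of [1], and if in addition $\sigma_0=0$ we recover the wealth equation of [1]. In equilibrium it is the fundamental risk that keeps the spread open. For $\sigma_0=0$ the traders could take $\alpha=\theta$ at no risk.

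## 3. Main parameters

We set
$$\kappa_1=\kappa+r,\qquad \Sigma^2=\sigma_0^2+\sigma^2,\qquad \beta=\frac{\kappa_1}{\Sigma^2},\qquad g_*=\frac{\kappa_1^2\sigma^2}{4\kappa\Sigma^2},$$
$$a=(\sigma_0,-\sigma),\qquad b=(0,\sigma),\qquad R=R(\theta)=\sqrt{1+\theta^2},\qquad \mathbb D=(0,\infty)^2 .$$
Thus $|a|^2=\Sigma^2$ and $a\cdot b=-\sigma^2$. Condition (2.4) implies
$$\sigma^2\beta\le\kappa+\rho . \tag{3.1}$$

Let $\mathcal X$ be the set of functions $\xi$ on $\mathbb R\times(0,\infty)$ such that:

- $\xi$ is $C^1$, it is $C^2$ on $\{\theta\ne0\}$, and $\xi_\theta$ and $\xi\xi_x$ are locally Lipschitz;
- $\xi(\theta,x)$ lies between $0$ and $\theta$;
- $\xi(\theta,x)\to0$ as $x\to0$, locally uniformly in $\theta$.

The first condition holds for every $C^2$ function. The second says that the traders take the other side of the noise supply without reversing the sign of the spread. No symmetry or monotonicity is required.

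The letters $C$ and $c_*$ denote positive constants which may change from line to line.

## 4. Equilibrium equation

By (2.1)–(2.3),
$$dQ=d\alpha+(\kappa_1\theta-r\alpha)\,dt+a\cdot dW . \tag{4.1}$$
So $\Gamma=Z+a$, where $Z$ is the volatility vector of $\alpha$. Unwinding the whole position along the demand curve would cost $\alpha^2/2$. We therefore introduce the *liquidation wealth* $Y=X-\alpha^2/2$. By the Itô formula, the wealth equation $dX=\alpha\,dQ+(r-\rho)X\,dt$ is equivalent to
$$dY=D\,dt+\alpha\,a\cdot dW,\qquad D=\kappa_1\theta\alpha+(r-\rho)Y-\tfrac12\big((r+\rho)\alpha^2+|Z|^2\big). \tag{4.2}$$

Suppose that $\alpha=u(\theta,Y)$. Then, as functions of $(\theta,y)$,
$$x=y+\frac{u^2}2,\qquad Z=uu_y\,a+u_\theta\,b,\qquad D=\kappa_1\theta u+(r-\rho)y-\tfrac12\big((r+\rho)u^2+|Z|^2\big). \tag{4.3}$$
Computing the drift in (4.1), we see that (2.5) becomes
$$\mathcal F[u]:=\mathcal A_uu-\kappa\theta u_\theta+D\,u_y-\frac ux\,|Z+a|^2+\kappa_1\theta-ru=0, \tag{4.4}$$
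where
$$\mathcal A_u=\frac{\sigma^2}2\,\partial_{\theta\theta}-\sigma^2u\,\partial_{\theta y}+\frac{\Sigma^2u^2}2\,\partial_{yy}.$$
This operator is half the sum of the second derivatives in the directions $(b_k,ua_k)$, $k=1,2$. It is elliptic where $u\neq0$. We use the same symbol when the two variables have other names. Equation (4.4) is invariant under $u(\theta,y)\mapsto-u(-\theta,y)$.

We shall often use the *touching principle*. If $u-\phi$ vanishes together with its gradient at a point of local maximum, then $\mathcal F[u]\le\mathcal F[\phi]$ there. At a minimum the inequality is reversed. For functions that are $C^2$ up to a straight piece of boundary, the same holds at points of that piece.

We call a solution $u\in C^2(\mathbb D)$ of (4.4) *proper* if:

- it is $C^1$ on $[0,\infty)\times(0,\infty)$, with $u_\theta$ locally Lipschitz on this set;
- $0\le u\le\theta$;
- $u\to0$ as $y\to0$, locally uniformly in $\theta\geq 0$.

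**Proposition 4.1.** *Let $\xi\in\mathcal X$ be an equilibrium. Then the relation $u(\theta,x-\xi^2/2)=\xi(\theta,x)$ defines a function $u$ on $\mathbb R\times(0,\infty)$, and $u(\theta,y)$ and $-u(-\theta,y)$ are proper solutions.*

*Proof.* Start from any state with $\theta\ne0$, and apply the Itô formula until the exit from a small neighbourhood. Comparing volatilities and using continuity, we get
$$(1-\xi\xi_x)\Gamma=a+\xi_\theta b$$
at that state. The first component of the right side is $\sigma_0\neq 0$. Hence $1-\xi\xi_x$ never vanishes. It equals $1$ for $\theta=0$, so it is positive everywhere.

Therefore $x\mapsto x-\xi^2/2$ is an increasing diffeomorphism of $(0,\infty)$, and $u_\theta=\xi_\theta/(1-\xi\xi_x)$. The required regularity, the bounds and, by Dini's theorem, the limit at $y=0$ pass from $\xi$ to $u$. Comparing drifts in the same way gives (4.4). ∎

**Remark 4.1.** Put $f=u/y$ and $\zeta=Z/u$. Expanding the squares shows that
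$$\frac{|Z+a|^2}{y+u^2/2}=\frac{\Sigma^2f}{u}+2|\zeta|^2-\frac{|2\zeta-fa|^2}{2+fu}. \tag{4.5}$$
The quantities $f$ and $\zeta$ do not change when $u$ and $y$ are multiplied by the same constant. Both existence and uniqueness rest on this identity.

## 5. Main results

**Theorem 5.1.** *Assume (2.4). Then $\mathcal X$ contains exactly one equilibrium $\xi$. It is odd in $\theta$ and infinitely differentiable on $\{\theta\ne0\}$.*

The next theorem describes this equilibrium. We write $\Gamma=(\Gamma_1,\Gamma_2)$. Without pairs traders one would have $\Gamma=(\sigma_0,-\sigma)$.

**Theorem 5.2.** *Assume (2.4) and let $\theta>0$.*

1. *We have $0<\xi\le\theta\min(1,\beta x)$ and $0<x\xi_x\le\xi$. Moreover, $\xi/x\to\beta\theta$ as $x\to0$, and $\xi\to\theta$ as $x\to\infty$.*
2. *Fundamental shocks are amplified at every level of wealth, and*
$$1<\frac{\Gamma_1}{\sigma_0}=\frac1{1-\xi\xi_x}\le1+\beta\theta^2 .$$
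3. *As $x\to0$, locally uniformly in $\theta>0$,*
$$\Gamma_2=-\sigma\Big(1+\beta(\beta\theta^2-1)\,x+O(x^{3/2})\Big).$$

**Remark 5.1.** The response of the position to a noise shock is $\Gamma_2+\sigma$. Thus traders with little wealth absorb new supply when $0<\beta\theta^2<1$, and trade in the same direction as the noise traders when $\beta\theta^2>1$. The destabilizing region observed numerically in [18] therefore exists for all parameters satisfying (2.4). For an exogenous spread, thresholds of this kind appear in [6, 9].

**Theorem 5.3.** *Assume (2.4). The equilibrium process $(\theta_t,X_t)$ has an invariant probability on $\mathbb R\times(0,\infty)$ if and only if*
$$r<\rho<r+g_* .$$
*In this case the invariant probability is unique, and the law of $(\theta_t,X_t)$ converges to it in total variation from every initial state. If $\rho>r+g_*$, then $X_t\to0$ and $S_t+\theta_t\to0$ exponentially fast, almost surely.*

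**Remark 5.2.** The number $g_*$ is the optimal excess growth rate of a small trader facing the undisturbed OU spread. When $\rho-r$ exceeds it, the traders consume their capital and the spread becomes asymptotically the OU process of [1]. When $0<\rho-r<g_*$, they affect the spread forever.

## 6. Properties of the equilibrium operator

**Proposition 6.1.** *Let $u\in C^2(\mathbb D)$ be a nonnegative solution of (4.4). With constants depending only on the market parameters,*
$$u\ge c_*\,\theta\min\big(1,\,y,\,\sqrt y/R\big), \tag{6.1}$$
$$u\ge\beta\theta y\,(1-CR^2y). \tag{6.2}$$
*Moreover, for every $\epsilon>0$ there is $L$ such that*
$$u\ge(1-\epsilon)\theta\qquad\text{whenever } y\ge LR^2 . \tag{6.3}$$

*Proof.* At a zero of $u$ the touching principle would give $0\ge\mathcal F[0]=\kappa_1\theta$. So $u>0$.

Fix $(\theta_0,y_0)\in\mathbb D$, $0<\delta<\theta_0$, $0<\gamma\le1$ and $j\in\{0,1\}$. With $R_0=R(\theta_0)$, put
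$$\omega=1-\gamma\Big(\frac{(\theta-\theta_0)^2}{R_0^2}+\ln^2\frac y{y_0}\Big),\qquad \phi=m\,(\theta-\delta)\Big(\frac y{y_0}\Big)^j\omega .$$
Here $m>0$ is the largest number for which $\phi\le u$ on the compact set $E=\{\theta\ge\delta,\ \omega\ge0\}$. Since $\phi=0$ on $\partial E$, there is an interior contact point, and $\mathcal F[\phi]\le0$ there. We bound $m$ from below independently of $\delta$. The claims then follow from $u(\theta_0,y_0)\ge m(\theta_0-\delta)$ as $\delta\to0$.

On $E$ we have $\theta\le C_\gamma R_0$, and $y/y_0$ lies between positive constants depending on $\gamma$. Also,
$$|\phi|+y|\phi_y|+y^2|\phi_{yy}|\le C_\gamma m\theta,\qquad |\phi_\theta|+y|\phi_{\theta y}|\le C_\gamma m,\qquad \phi_{\theta\theta}\ge-6\gamma m\theta\,(y/y_0)^j .$$
Put $p=m^2R_0^2/y_0$. Suppose that $m\le\min(1,\beta y_0)$ and $p\le1$. Then $|Z|\le C_\gamma(m+p)$. Each of the terms
$$\phi\phi_{\theta y},\quad \phi^2\phi_{yy},\quad \theta\phi\phi_y,\quad \phi^2\phi_y,\quad |Z|^2\phi_y,\quad (|Z|+|Z|^2)\phi/y$$
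is bounded in modulus by $C_\gamma p\theta$. Hence
$$\mathcal F[\phi]\ge\kappa_1\theta-\frac{\Sigma^2\phi}y+\mathcal L_0\phi-C_\gamma p\theta,\qquad \mathcal L_0=\frac{\sigma^2}2\partial_{\theta\theta}-\kappa\theta\partial_\theta+(r-\rho)y\partial_y-r, \tag{6.4}$$
and $\mathcal L_0\phi\ge-C_\gamma m\theta$.

For $\gamma=1$ and $j=0$, the right side of (6.4) is at least $\theta(\kappa_1-C(m/y_0+m+p))$. It is positive if $m\le c_*\min(1,y_0,\sqrt{y_0}/R_0)$. This proves (6.1).

For $\gamma=j=1$ and $m\le \beta y_0$, it is at least $\theta(\kappa_1-\Sigma^2m/y_0-CR_0^2y_0)$ when $R_0^2y_0$ is small. This proves (6.2), which is trivial for other values of $R_0^2y_0$ if $C$ is large.

Finally, let $j=0$ and $m\le1-\epsilon$. Since $(\theta-\delta)\omega_\theta\le2\gamma$ and $y|\omega_y|\le2\sqrt\gamma$, we have $\mathcal L_0\phi\ge-\theta(\kappa_1m+C\sqrt\gamma)$, with $C$ independent of $\gamma$. For $y_0\ge LR_0^2$, the right side of (6.4) is then at least $\theta(\kappa_1\epsilon-C\sqrt\gamma-C_\gamma/L)$. Choosing $\gamma$ small and then $L$ large proves (6.3). ∎

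**Proposition 6.2.** *Every proper solution satisfies $u\le\beta\theta y$.*

*Proof.* Consider $\phi=g(\theta)(y+\eta)$ with $g>0$ and $\eta\ge0$. Put $q=\phi_\theta$ and $p=g\phi$. For this function $\phi/x\ge g/(1+p/2)$, and
$$\frac{|Z+a|^2}{1+p/2}\ge2a\cdot(Z+a)-\Big(1+\frac p2\Big)\Sigma^2=\Sigma^2\Big(1+\frac{3p}2\Big)-2\sigma^2q .$$
Also $\mathcal A_\phi\phi=\frac{\sigma^2}2g''\,(y+\eta)-\sigma^2gq$ and $D\phi_y\le\kappa_1\theta p+(r-\rho)(\phi-\eta g)$. Therefore
$$\mathcal F[\phi]<\frac{\sigma^2}2(y+\eta)g''+q(\sigma^2g-\kappa\theta)-\rho\phi+\rho\eta g-(\Sigma^2g-\kappa_1\theta)(1+p). \tag{6.5}$$

Fix $\beta_1>\beta$ and small $\epsilon,\eta>0$. Suppose that
$$K=\sup_{\mathbb D}\Big(\frac u{y+\eta}-\beta_1\theta R^\epsilon\Big)>0 .$$
Since $u$ is proper, the supremum is attained in $\mathbb D$. At that point the function $\phi$ with $g=\beta_1\theta R^\epsilon+K$ touches $u$ from above, and $\phi=u\le\theta$. Consequently
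$$(y+\eta)g''\le3\epsilon\theta,\qquad 0\le q\theta\le(1+\epsilon)\phi,\qquad q\le1+\epsilon .$$
By (3.1),
$$q(\sigma^2g-\kappa\theta)-\rho\phi\le q\sigma^2(g-\beta\theta)+\rho\epsilon\theta .$$
So (6.5) gives
$$0\le\mathcal F[\phi]<-(\sigma_0^2-\epsilon\sigma^2)(g-\beta\theta)+C\epsilon\theta+\rho\eta g .$$
As $g\ge\beta_1\theta$, this is impossible for small $\epsilon$ and $\eta$. Hence $K\le0$. Let $\epsilon,\eta\to0$ and then $\beta_1\to\beta$. ∎

**Proposition 6.3.** *There is at most one proper solution.*

*Proof.* **Step 1: logarithmic variables.** For a positive solution put $h=\ln u$, $z=\ln y$, $f=u/y$ and $\ell=h_z$. Then $\zeta=Z/u=\ell fa+h_\theta b$. Dividing (4.4) by $u$, we obtain in the variables $(\theta,z)$
$$\mathcal A_fh-\kappa\theta h_\theta=H(u,f,\zeta), \tag{6.6}$$
where, suppressing the arguments $\theta$ and $\ell$,
$$H=\frac{|u\zeta+a|^2}{u/f+u^2/2}-\frac{\kappa_1\theta}u-\frac{|\zeta|^2}2+\frac{\ell fu}2\big(r+\rho+|\zeta|^2\big)-\ell\Big(\kappa_1\theta f-\frac{\Sigma^2f^2}2+r-\rho\Big)+r .$$
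For $\ell=0$ this function is nondecreasing in $f$. By (4.5), the part of $H$ that depends on $u$ is
$$-\frac{\kappa_1\theta-\Sigma^2f}u-\frac{|2\zeta-fa|^2}{2+fu}+\frac{\ell fu}2\big(r+\rho+|\zeta|^2\big). \tag{6.7}$$
If $0<f\le\beta\theta$ and $0\le\ell\le1$, all three terms are nondecreasing in $u$. In the same range, differentiation gives
$$H_f\le C\big(u^{-1}+u+u|\zeta|^2\big),\qquad H_\zeta=\Big(3-\frac8{2+fu}+\ell fu\Big)\zeta+\frac{4fa}{2+fu}. \tag{6.8}$$
In the first bound we dropped the nonpositive term $-\ell(\kappa_1\theta-\Sigma^2f)$.

**Step 2: doubling of variables.** Let $u_1,u_2$ be proper solutions with $\ln(u_2/u_1)=2A>0$ at some point. We choose three small parameters in the order $\eta,\varepsilon,\delta$. The functions $u_i$ are evaluated at $(\theta,y_i)$, and we set
$$z_1=\ln y_1,\quad z_2=\ln(y_2+\eta),\quad h_i=\ln u_i,\quad f_i=e^{h_i-z_i},\quad \ell_i=\partial_{z_i}h_i,\quad \zeta_i=Z_i/u_i .$$
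Here $Z_i$ and $x_i$ are given by (4.3) for $u_i$. The function $h_1$ satisfies (6.6). So does $h_2$, with the additional term
$$I=\frac{\eta\,|Z_2+a|^2}{x_2(x_2+\eta)}-\eta(\rho-r)\frac{\ell_2f_2}{u_2}$$
on the right side.

Put $B=\ln(f_2/f_1)$ and $B^-=\max(-B,0)$. On the set $\{B>-\pi\varepsilon/2\}$ define
$$\Phi(\theta,z_1,z_2)=h_2-h_1+\chi(B)-\Psi(\theta),\qquad \chi(B)=\varepsilon\ln\cos\frac{B^-}\varepsilon,$$
$$\Psi=\psi+\delta\psi_0,\qquad \psi=R^\varepsilon-1,\qquad \psi_0=\ln(1+1/\theta).$$
For small parameters, $\sup\Phi\ge A$. Below, $c_*$ and $C$ may depend on $A$ and $\eta$, but not on $\varepsilon$ or $\delta$.

On $\{\Phi\ge A\}$ we have $\theta\ge u_2\ge e^{A+\psi}u_1$. So $y_1\le CR^2$ by (6.3). By Proposition 6.2,
$$f_2\le\frac{\theta\min(1,\beta y_2)}{y_2+\eta}\le\frac{\beta\theta}{1+\beta\eta}. \tag{6.9}$$
For small $\varepsilon$ this gives $f_1\le\beta\theta/\sqrt{1+\beta\eta}$. Hence $y_1\ge c_*/R^2$ by (6.2). Now (6.1) yields $u_1\ge c_*\theta\sqrt{y_1}/R$, and therefore
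$$u_1\ge c_*\theta/R^2,\qquad f_1u_1\ge c_*\theta^2/R^2 . \tag{6.10}$$

It follows that $\Psi-\chi(B)\le C+2\ln R$. Thus $\theta$ is bounded and $y_1$ stays in a compact subset of $(0,\infty)$. So does $y_2$, by (6.9) and $f_2\ge c_*f_1$. These bounds do not depend on $\delta$. For $\delta>0$, moreover, $\theta$ stays away from $0$ and $B$ stays away from $-\pi\varepsilon/2$. Hence $\Phi$ attains its maximum. From now on everything is evaluated at a maximum point.

**Step 3: optimality conditions.** Let $M=\chi'(B)=\tan(B^-/\varepsilon)\ge0$. The first-order conditions are
$$\ell_1=\ell_2=\ell:=\frac M{1+M},\qquad \partial_\theta h_2-\partial_\theta h_1=(1-\ell)\Psi' .$$
Put $f=\min(f_1,f_2)$ and $v=\ell f$. If $B>0$, then $\ell=0$. So in all cases $v=\ell f_2=\partial_yu_2$. Since $B^-=\varepsilon\arctan M\le\pi\varepsilon\ell$,
$$0\le f_1-f\le C\varepsilon v,\qquad \zeta_2-\zeta_1=\ell(f-f_1)a+(1-\ell)\Psi'b . \tag{6.11}$$

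Take half the sum of the second derivatives of $\Phi$ in the directions $(b_k,f_1a_k,f_2a_k)$, $k=1,2$. The first derivatives of $B$ in these directions form the vector $(1-\ell)(\Psi'b-(f_2-f_1)a)$. Hence
$$(1+M)(\mathcal A_{f_2}h_2-\mathcal A_{f_1}h_1)+\frac{\chi''(B)}2(1-\ell)^2\big|\Psi'b-(f_2-f_1)a\big|^2\le\frac{\sigma^2}2\Psi'' .$$
Here $\chi''=0$ for $B>0$, and $\chi''=-(1+M^2)/\varepsilon$ for $B\le0$. At $B=0$ we use the smooth minorant $\varepsilon\ln\cos(B/\varepsilon)$ of $\chi$.

Now use (6.6), (6.11), the inequality $(1+M^2)(1-\ell)^2\le1$, and the monotonicity of $H$ in $f$ when $\ell=0$. We get
$$H(u_2,f,\zeta_2)+I-H(u_1,f_1,\zeta_1)\le(1-\ell)\Big(\frac{\sigma^2}2\Psi''-\kappa\theta\Psi'+\frac{\sigma^2(\Psi')^2}\varepsilon\Big)+C\varepsilon v^2 . \tag{6.12}$$

**Step 4: the gain from scaling.** Put $\Delta=H(u_2,f,\zeta_2)-H(u_1,f,\zeta_2)$. By (6.7), (6.9) and $u_2\ge e^Au_1$,
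$$\Delta\ge c_*G,\qquad G=\frac\theta{u_1}+vu_1\big(1+|\zeta_2|^2\big)+\frac{fu_1}{(2+fu_1)^2}\,|2\zeta_2-fa|^2 . \tag{6.13}$$
Note that $G\ge e^\psi\ge1$.

We claim that $I\ge-\Delta/2$ if $\eta$ is small, regardless of $\varepsilon$ and $\delta$. We have
$$|Z_2+a|\ge\sigma_0(1+vu_2),\qquad v(x_2+\eta)\le u_2(1+vu_2).$$
Hence $I\ge0$ if $v=0$ or $x_2+\eta\le\sigma_0^2/\rho$. In the remaining case $f=f_2$ and, for small $\eta$, $x_2\ge\sigma_0^2/(2\rho)$. Then $I\ge-\eta\rho v/u_2$, while (6.7) gives
$$\Delta\ge\frac{1-e^{-A}}{u_2}\Big(\kappa_1\theta-\Sigma^2f+\frac v2\big(\rho u_2^2+|Z_2|^2\big)\Big).$$
If $f\le\beta\theta/2$, the bracket is at least $\Sigma^2v$. If $f>\beta\theta/2$, the point $(\theta,y_2)$ lies in the set
$$\{u_2\ge\beta\theta y/2,\ \ x_2\ge\sigma_0^2/(2\rho)\},$$
which does not depend on $\eta$. On this set $u_2^2+|Z_2|^2$ has a positive infimum. Indeed, $y\le2/\beta$ there. Along a sequence with $u_2\to0$, the variable $y$ stays away from $0$ and $\theta\to0$. Along a subsequence, $Z_2\to\partial_\theta u_2(0,y)\,b$, which is nonzero by (6.1).

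In both cases the bracket is at least a multiple of $v$ that does not depend on $\eta$. This proves the claim, and we now fix $\eta$.

**Step 5: the error terms.** Since $v\le\beta\theta$ and $\sigma_0v\le|\zeta_2|$,
$$v/u_1+v+v|\zeta_2|+v^2\le CG . \tag{6.14}$$
By (6.10), $c_*\theta^2/R^2\le fu_1\le\beta\theta^2$. The last term of $G$ therefore gives $|\zeta_2|\le C(\theta+R/\theta)\sqrt G$. On the other hand,
$$0\le\psi'\le\varepsilon\min(1,\theta),\qquad \psi''\le\varepsilon,\qquad \psi'\,(\theta+R/\theta)\le2\varepsilon(1+\psi)\le4\varepsilon\sqrt G .$$
Consequently
$$\psi'\big(1+|\zeta_2|+1/u_1\big)\le C\varepsilon G . \tag{6.15}$$

Put $\bar\zeta=\zeta_1+(1-\ell)\delta\psi_0'\,b$. By (6.11), $|\zeta_2-\bar\zeta|\le C(\varepsilon v+\psi')$. From (6.8), (6.11), (6.14) and (6.15) we obtain
$$H(u_1,f_1,\zeta_2)-H(u_1,f,\zeta_2)\le C\varepsilon v\big(u_1^{-1}+u_1+u_1|\zeta_2|^2\big)\le C\varepsilon G,$$
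$$\big|H(u_1,f_1,\zeta_2)-H(u_1,f_1,\bar\zeta)\big|\le C(\varepsilon v+\psi')\Big((1+vu_1)(1+|\zeta_2|)+\frac1{u_1}\Big)\le C\varepsilon G .$$

It remains to treat the terms containing $\delta$. In this paragraph the $O$-constants and $C'$ may depend on $\varepsilon$, but not on $\delta$. By Step 2 and the regularity of a proper solution,
$$f_1u_1=O(\theta^2),\qquad \zeta_1=b/\theta+O(1).$$
So $b\cdot H_\zeta(u_1,f_1,\zeta_1)=-\sigma^2/\theta+O(1)$ by (6.8). As $H$ is quadratic in $\zeta$,
$$H(u_1,f_1,\bar\zeta)-H(u_1,f_1,\zeta_1)=(1-\ell)\,\delta\Big(\frac{\sigma^2+O(\delta)}{\theta^2}+O\Big(\frac1\theta\Big)\Big).$$
The right side of (6.12) is at most
$$C\varepsilon G+(1-\ell)\,\delta\Big(\frac{\sigma^2/2+O(\delta)}{\theta^2}+\kappa\Big).$$
For small $\delta$ the surplus of order $\theta^{-2}$ absorbs the term of order $\theta^{-1}$, up to a constant.

Inserting these estimates and Step 4 into (6.12), we find
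$$c_*G\le C\varepsilon G+C'\delta .$$
Since $G\ge1$, this fails if we choose first $\varepsilon$ and then $\delta$ small. Hence $u_2\le u_1$, and by symmetry $u_1=u_2$. ∎

## 7. Construction and properties of the solution

**Proposition 7.1.** *Equation (4.4) has a solution $u\in C^\infty(\mathbb D)$ such that*
$$0<yu_y\le u\le\theta\min(1,\beta y). \tag{7.1}$$

*Proof.* **Step 1: an approximating problem.** Fix $0<\varepsilon<1$. Choose $P>1/\varepsilon$ and a smooth, odd, $2P$-periodic function $\vartheta$ such that:

- $\vartheta(\theta)=\theta$ on $[0,1/\varepsilon]$;
- $\vartheta$ is positive and concave on $(0,P)$;
- $\vartheta'\ge-\rho/\kappa$.

For $0\le\lambda\le1$, let $\mathcal F_\lambda$ be obtained from $\mathcal F$ as follows. Replace $\kappa\theta$ by $\kappa\vartheta$, replace both occurrences of $\kappa_1\theta$ by $\lambda\kappa_1\vartheta$, and add the term $\varepsilon y^2u_{yy}$. On the cylinder $\mathcal C=(\mathbb R/2P\mathbb Z)\times[\varepsilon,1/\varepsilon]$ we look for solutions, odd in $\theta$, of
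$$\mathcal F_\lambda[u]=0,\qquad yu_y=u\ \text{ at } y=\varepsilon,\qquad u_y=0\ \text{ at } y=1/\varepsilon . \tag{7.2}$$
Such solutions vanish at $\theta=0$ and $\theta=P$. Put $\Omega=(0,P)\times(\varepsilon,1/\varepsilon)$.

**Step 2: pointwise bounds.** Every classical odd solution satisfies
$$0\le u\le\min(\theta,\lambda\beta\vartheta y)\qquad\text{on }\overline\Omega . \tag{7.3}$$
To see this, consider in turn a negative minimum of $u$, a positive maximum of $u-\theta$, and a positive maximum of $u/y-\lambda\beta\vartheta$. None can occur at $\theta\in\{0,P\}$. On the other two sides, the boundary condition either excludes the extremum or makes the whole gradient of the function considered vanish. So the touching principle applies. Denote the extremal value by $K$.

In the first case $\mathcal F_\lambda[K]>0$, a contradiction. In the second case, with $\phi=\theta+K$,
$$\mathcal F_\lambda[\phi]=(\lambda\kappa_1-\kappa)\vartheta-r\phi-\sigma_0^2\phi/x<0,$$
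again a contradiction.

In the third case take $\phi=(\lambda\beta\vartheta+K)y$. At the contact point $\phi\le\theta$. Concavity gives $\theta\vartheta'\le\vartheta$, so $q=\phi_\theta\le1$. The computation (6.5) applies to the modified coefficients and gives
$$\mathcal F_\lambda[\phi]<\lambda\beta\vartheta y\big(\vartheta'(\sigma^2\lambda\beta-\kappa)-\rho\big)+K(\sigma^2q-\Sigma^2)\le0,$$
by (3.1) and $-\rho/\kappa\le\vartheta'\le1$. This proves (7.3).

In particular, $u=0$ is the only odd solution for $\lambda=0$. For $\lambda>0$, touching by $0$ shows that $u>0$ on $(0,P)\times[\varepsilon,1/\varepsilon]$.

**Step 3: a connected set of solutions.** Let $\mathcal B$ be the space of functions in $C^{1,1/2}(\mathcal C)$ that are odd in $\theta$. Write $\mathcal F_\lambda[u]=\mathcal A_uu+\varepsilon y^2u_{yy}+F_\lambda[u]$. For $u\in\mathcal B$, let $\mathcal K(\lambda,u)$ be the solution $U$ of
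$$\mathcal A_uU+\varepsilon y^2U_{yy}-U=-F_\lambda[u]-u$$
under the boundary conditions of (7.2). By the linear Schauder theory [8, §6.7], $\mathcal K$ is a continuous compact map into $\mathcal B$. Its fixed points are the smooth odd solutions of (7.2). For such solutions, convergence in $\mathcal B$ implies convergence in $C^2$.

The linearization of $\mathcal F_0$ at $u=0$ has zeroth-order coefficient $-\Sigma^2/y-r<0$. By the maximum principle its kernel is trivial, so this fixed point has index $\pm1$. By (F1) of the Appendix, the connected component $\mathcal S$ of $(0,0)$ in the set of solutions $(\lambda,u)$ is unbounded or reaches $\lambda=1$.

**Step 4: the gradient inequalities.** We show that on $\mathcal S$
$$v:=u_y\ge0\quad\text{and}\quad w:=u-yu_y\ge0\qquad\text{in }\Omega . \tag{7.4}$$
Both inequalities hold on $\partial\Omega$ for every odd solution. Let $\mathcal L$ be the linearization of $\mathcal F_\lambda$ at $u$. Differentiating the equation in $y$ gives
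$$\mathcal Lv+2\varepsilon yv_y+(r-\rho)v=-\frac u{x^2}|Z+a|^2\le0 . \tag{7.5}$$

Next put $u^\tau(\theta,y)=\tau u(\theta,y/\tau)$, so that $\partial_\tau u^\tau=w$ at $\tau=1$. The second-order terms are homogeneous under this scaling. Hence the part of $\tau^{-1}\mathcal F_\lambda[u^\tau](\theta,\tau y)$ that depends on $\tau$ is
$$\frac{\lambda\kappa_1\vartheta}\tau-\frac{\tau v}2\big((r+\rho)u^2+|Z|^2\big)-\frac{u\,|\tau Z+a|^2}{\tau y+\tau^2u^2/2}.$$
Differentiating at $\tau=1$ with the help of (4.5), we obtain
$$\mathcal Lw=-\Big(\lambda\kappa_1\vartheta-\frac{\Sigma^2u}y\Big)-\frac v2\big((r+\rho)u^2+|Z|^2\big)-\frac{uy}{x^2}\Big|Z-\frac{u^2}{2y}\,a\Big|^2 . \tag{7.6}$$
By (7.3), the right side is nonpositive whenever $v\ge0$.

Property (7.4) is closed in $\mathcal S$ and holds at $(0,0)$. We check that it is open. Near $(0,0)$ the operators in (7.5) and (7.6) have negative zeroth-order coefficients. The maximum principle gives first $v\ge0$ and then $w\ge0$.

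Suppose now that (7.4) holds at a solution with $\lambda>0$. For $0<\theta<P$ we have $v>0$ at $y=\varepsilon$ and $w>0$ at $y=1/\varepsilon$. By the strong maximum principle, $v,w>0$ in $\Omega$. For nearby solutions, $v$ and $w$ remain positive on a compact subset whose complement in $\Omega$ has arbitrarily small area, and the coefficients of $\mathcal L$ remain bounded. Applying (F2) on this complement, first to $v$ and then to $w$, gives (7.4). By connectedness, (7.4) holds on all of $\mathcal S$.

**Step 5: conclusion.** By (7.3) and (7.4), $u$ and $u_y$ are bounded on $\mathcal S$. The cubic term is thus reduced to a quadratic one:
$$|F_\lambda[u]|\le C(1+u_\theta^2).$$
Lemma A.2 bounds a Hölder norm of $\nabla u$. Near the boundary we apply it to the even reflection of $u$ across $y=1/\varepsilon$, and to the even reflection of $u/y$ across $y=\varepsilon$. These reflections are $C^2$ by the boundary conditions. The Schauder estimates then show that $\mathcal S$ is bounded. So there is a solution $u^\varepsilon$ with $\lambda=1$ satisfying (7.3) and (7.4).

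The proof of (6.1) is local, and the additional term $\varepsilon y^2\phi_{yy}$ is $O(m\theta)$. Hence (6.1) holds for $u^\varepsilon$ on any compact subset of $\mathbb D$ when $\varepsilon$ is small. The equations are therefore locally uniformly elliptic, independently of $\varepsilon$. By Lemma A.2 and the interior Schauder estimates, a subsequence converges to a smooth positive solution of (4.4).

This solution satisfies (7.1), except possibly for the strictness of the first inequality. At a zero of $u_y\ge0$, the left side of (7.5) with $\varepsilon=0$ would be nonnegative and the right side negative. So $u_y>0$. ∎

From now on, $u$ is this solution extended to an odd function of $\theta$.

**Proposition 7.2.** *As $\theta\to0$, locally uniformly in $y>0$,*
$$u_\theta=O(1),\quad u_y=O(|\theta|),\quad u_{\theta\theta}=O(|\theta|),\quad u_{\theta y}=O(1),\quad u_{yy}=O(1/|\theta|). \tag{7.7}$$
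*Consequently $u$ is $C^1$ on $\mathbb R\times(0,\infty)$, the functions $u_\theta$ and $uu_y$ are locally Lipschitz there, and $u$ is proper.*

*Proof.* The bound on $u_y$ follows from (7.1). For small $\delta>0$, consider
$$U(s,t)=\delta^{-1}u(\delta s,\,y_0+\delta^2t)$$
on the disc of radius $1/2$ about $(1,0)$. By (6.1) and (7.1), $c_*\le U\le C$ and $0\le U_t\le C\delta^2$. Equation (4.4) becomes
$$\mathcal A_UU+D\,U_t+\delta\Big(\kappa_1\theta-\kappa\theta U_s-ru-\frac ux|Z+a|^2\Big)=0,\qquad Z=UU_t\,a+U_s\,b,$$
with $\theta=\delta s$, $y=y_0+\delta^2t$ and $u=\delta U$. This equation is uniformly elliptic and depends smoothly on its arguments, uniformly in $\delta$. By Lemma A.2 and the Schauder estimates, $U$ is bounded in $C^3$ on a smaller disc. In particular, $u_\theta=U_s$ is bounded.

Differentiate the equation in $t$. Then $U_t$ solves a linear uniformly elliptic equation with bounded coefficients, Lipschitz leading coefficients and right side $O(\delta^2)$. As $U_t=O(\delta^2)$, the estimate (F4) gives $|U_{st}|+|U_{tt}|\le C\delta^2$ at $(1,0)$. These are the bounds on $u_{\theta y}$ and $u_{yy}$. Every term of (4.4) other than $u_{\theta\theta}$ is now $O(|\theta|)$, which gives the remaining bound.

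By (7.7), the gradients of the even functions $u_\theta$ and $uu_y$ are bounded near the axis. The other assertions follow. ∎

**Proposition 7.3.** *As $y\to0$, locally uniformly in $\theta>0$,*
$$u=\beta\theta y+O(y^2),\qquad u_\theta=\beta y+O(y^{3/2}),\qquad u_y=\beta\theta+O(y^{1/2}).$$

*Proof.* The first expansion follows from (6.2) and (7.1). It gives $\kappa_1\theta-\Sigma^2u/x=O(y)$. Since $u_y$ is bounded, (4.4) implies
$$|\mathcal A_uu|\le C\big(y+|u_\theta|+u_\theta^2\big).$$

Put $\theta=\theta_0+y_0^{1/2}s$ and $y=y_0+y_0^{3/2}t$, with $(s,t)$ in the unit disc. The function $U=u/y_0$ lies between positive constants, $U_t$ is bounded, and $\mathcal A_UU=\mathcal A_uu$. By Lemma A.2, $\nabla U$ is bounded on a smaller disc.

The function $V=(u-\beta\theta y)/y_0^2$ is bounded, and
$$u_\theta=\beta y+y_0^{3/2}V_s,\qquad u_y=\beta\theta+y_0^{1/2}V_t,\qquad \mathcal A_UV=\frac{\mathcal A_uu+\sigma^2\beta u}{y_0}.$$
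Hence $|\mathcal A_UV|\le C(1+|V_s|)$. By (F4), $\nabla V$ is bounded at the origin. ∎

## 8. Proofs

### 8.1. Proof of Theorem 5.1

Uniqueness follows from Propositions 4.1 and 6.3, because $u$ determines $\xi$.

For existence, take the function $u$ of Section 7. Since $uu_y\ge0$, the map $y\mapsto y+u^2/2$ is a diffeomorphism of $(0,\infty)$. Define $\xi(\theta,y+u^2/2)=u(\theta,y)$. Then
$$\xi_\theta=\frac{u_\theta}{1+uu_y},\qquad \xi_x=\frac{u_y}{1+uu_y}. \tag{8.1}$$
By Propositions 7.1 and 7.2, $\xi\in\mathcal X$. It is odd in $\theta$ and smooth off the axis.

The coefficients of the equation
$$dY_t=D(\theta_t,Y_t)\,dt+u(\theta_t,Y_t)\,a\cdot dW_t \tag{8.2}$$
are locally Lipschitz. So it has a unique strong solution up to its exit time $\tau$ from $(0,\infty)$.

The Itô formula is valid for $\alpha_t=u(\theta_t,Y_t)$. Indeed, mollify $u$ locally in $y$. By (7.7) the mollified functions are $C^2$, their gradients converge locally uniformly, and the second-order terms of the formula are locally uniformly bounded. These terms converge off the axis, on which $\theta_t$ spends zero time. Dominated convergence applies.

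Put $X=Y+\alpha^2/2$, $\Gamma=Z+a$ and $\mu=u|\Gamma|^2/x$. By (4.1)–(4.4), on $[0,\tau)$ we have $dQ=\mu\,dt+\Gamma\cdot dW$ and $dX=\alpha\,dQ+(r-\rho)X\,dt$. With $\Lambda=\alpha\Gamma/X$, it follows that
$$d\ln X_t=\Big(r-\rho+\tfrac12|\Lambda_t|^2\Big)dt+\Lambda_t\cdot dW_t . \tag{8.3}$$

Thus $e^{(r-\rho)t}/X_t$ is a positive local martingale on $[0,\tau)$. It is therefore almost surely bounded on bounded time intervals. Since $X\le Y+\beta^2\theta^2Y^2/2$, the process $Y$ cannot approach $0$ in finite time. Moreover,
$$D\le\kappa_1\theta^2-(\rho-r)y . \tag{8.4}$$
By localization, $Y$ cannot explode and $\mathbf EY_t\le C(1+t)$. Hence $\tau=\infty$.

Finally, $\mathbf EX_t\le C(1+t)$ and $\mathbf EX_t^{-1}\le X_0^{-1}e^{(\rho-r)t}$. By Jensen's inequality, $\mathbf E|\ln X_t|\le C(1+t)$. Theorem A.1 now shows that $(\alpha,\rho X)$ is optimal. ∎

### 8.2. Proof of Theorem 5.2

The bounds on $\xi$ follow from (7.1) and $y\le x$. The two limits follow from Proposition 7.3 and (6.3). By (8.1) and (7.1),
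$$0<\frac{x\xi_x}\xi=\frac{yu_y/u+uu_y/2}{1+uu_y}\le1 .$$

Next, $\Gamma_1=\sigma_0(1+uu_y)$ and $1+uu_y=(1-\xi\xi_x)^{-1}$. By (7.1), $0<uu_y\le u^2/y\le\beta\theta^2$. This proves the second assertion.

Finally, $\Gamma_2=-\sigma(1+uu_y-u_\theta)$. The third assertion follows from Proposition 7.3 and $y=x+O(x^2)$. ∎

### 8.3. Proof of Theorem 5.3

We work with the Markov process $(\theta_t,Y_t)$. Let $\pi_0=\mathcal N(0,\sigma^2/(2\kappa))$ be the invariant law of $\theta_t$, and put $g(\theta)=\kappa_1^2\theta^2/(2\Sigma^2)$. Then $\pi_0(g)=g_*$.

*The case $\rho\ge r+g_*$.* Put $f_t=\alpha_t/Y_t$, so that $|f_t|\le\beta|\theta_t|$. By (4.2),
$$d\ln Y=\Big(r-\rho+\kappa_1\theta f-\frac{\Sigma^2f^2}2-\frac{(r+\rho)\alpha^2+|Z|^2}{2Y}\Big)dt+f\,a\cdot dW .$$
We have $\kappa_1\theta f-\Sigma^2f^2/2\le g(\theta)$, and the stochastic integral is almost surely $o(t)$. By the ergodic theorem for $\theta_t$,
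$$\limsup_{t\to\infty}\frac1t\Big(\ln Y_t+\frac\rho2\int_0^t\frac{\alpha_s^2}{Y_s}\,ds\Big)\le r-\rho+g_*\qquad\text{a.s.} \tag{8.5}$$
If $\rho>r+g_*$, then $Y_t\to0$ exponentially fast. So do $\alpha_t=S_t+\theta_t$ and $X_t$, because $|\alpha_t|\le\beta|\theta_t|Y_t$ and $\theta_t=o(t)$.

Suppose that $\rho\ge r+g_*$ and that the process is stationary. By Birkhoff's theorem, the time average of $\alpha^2/Y$ has an almost surely positive limit. Then (8.5) gives $Y_t\to0$, which contradicts stationarity.

*The case $\rho=r$.* The positive local martingale $1/X_t$ converges almost surely. If it were stationary, it would be constant in time. This is impossible, since $\Lambda_t\ne0$ whenever $\theta_t\ne0$.

*The case $r<\rho<r+g_*$.* Choose a continuous function $\varphi\ge0$ with compact support in $\mathbb R\setminus\{0\}$, such that $\varphi<g$ on its support and $\pi_0(\varphi)=\rho-r+2\epsilon$ for some $\epsilon>0$. The equation
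$$\frac{\sigma^2}2\chi''-\kappa\theta\chi'=\varphi-\pi_0(\varphi)$$
has a solution with bounded derivative, obtained by one integration against the density of $\pi_0$. Define
$$V=-\ln x+\chi(\theta)+\frac\epsilon{\sigma^2}\Big(\theta^2+\frac\kappa{\kappa_1}y\Big).$$
This function is bounded below, because $x\le y+\theta^2/2$. By (8.3) and (8.4), the drift of $V(\theta_t,Y_t)$ is at most
$$-\epsilon+\Big(\varphi-\frac{|\Lambda|^2}2\Big)-\frac{\epsilon\kappa}{\sigma^2}\Big(\theta^2+\frac{\rho-r}{\kappa_1}\,y\Big).$$
By Proposition 7.3, $|\Lambda|^2/2\to g(\theta)$ as $y\to0$, uniformly on the support of $\varphi$. So the drift is bounded above, and it is at most $-\epsilon$ outside a compact subset of $\mathbb R\times(0,\infty)$.

Let $P_t$ be the transition kernel, and let $O$ be an open disc with closure in $\mathbb D$. In $\mathbb D$ the diffusion is nondegenerate with smooth coefficients. When killed on leaving $\mathbb D$, it therefore has a positive continuous transition density. Also, $\mathbf P(\theta_1>0)>0$ from every state.

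Hence $P_2(\cdot,O)>0$ everywhere. This function is lower semicontinuous, since the solution of (8.2) is continuous in probability with respect to the initial state. Consequently, on every compact set, $P_3$ dominates a positive multiple of Lebesgue measure on $O$. The conclusion follows from (F5). ∎

## 9. Appendix

### A.1. Verification theorem

The following argument for logarithmic utility is classical.

**Theorem A.1.** *Let $dQ=\mu_t\,dt+\Gamma_t\cdot dW_t$, and let $X>0$ be the wealth of the strategy $(\alpha,\rho X)$. Suppose that $\alpha_t|\Gamma_t|^2=X_t\mu_t$ and $\mathbf E\int_0^\infty e^{-\rho t}|\ln X_t|\,dt<\infty$. Then this strategy maximizes $J$ among admissible strategies with the same initial wealth.*

*Proof.* Let $(\check\alpha,c)$ be such a strategy, with wealth $\check X$. By the Itô formula,
$$e^{-\rho t}\frac{\check X_t}{X_t}+\int_0^te^{-\rho s}\frac{c_s}{X_s}\,ds$$
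is a nonnegative local martingale starting from $1$. Hence $\mathbf E\int_0^\infty e^{-\rho t}c_t/X_t\,dt\le1$. It remains to integrate the inequality
$$\ln c_t\le\ln(\rho X_t)+\frac{c_t}{\rho X_t}-1 .\qquad∎$$

### A.2. Known results

**(F1)** (Leray–Schauder [15].) Let $\mathcal B$ be a Banach space, and let $\mathcal K:[0,1]\times\mathcal B\to\mathcal B$ be continuous and compact. Suppose that $0$ is the only fixed point of $\mathcal K(0,\cdot)$ and has nonzero index. Then the component of $(0,0)$ in $\{(\lambda,u):\mathcal K(\lambda,u)=u\}$ is unbounded or meets $\{\lambda=1\}$.

**(F2)** ([5, Proposition 1.1].) Let $\mathcal L$ be linear and uniformly elliptic with bounded coefficients, with no sign condition on the zeroth-order one. Let $\Omega$ be a bounded open set whose measure is small enough in terms of its diameter and these bounds. If $v\in C^2(\Omega)\cap C(\overline\Omega)$, $\mathcal Lv\le0$ in $\Omega$ and $v\ge0$ on $\partial\Omega$, then $v\ge0$ in $\Omega$.

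In (F3), (F4) and Lemma A.2, $U$ is a $C^2$ function on the closed unit disc of $\mathbb R^2$ with $|U|\le K$. The measurable symmetric matrix $(a_{ij})$ has eigenvalues in $[1/K,K]$.

**(F3)** ([8, Theorem 12.4].) If $|\sum a_{ij}U_{ij}|\le K$, then the $C^{1,\gamma}$ norm of $U$ on the disc of radius $1/2$ is at most $C$. Here $\gamma>0$ and $C$ depend only on $K$.

**(F4)** ([8, Theorem 9.11] and Sobolev embedding.) If the $a_{ij}$ are $K$-Lipschitz and $|\sum a_{ij}U_{ij}|\le K(1+|\nabla U|)$, then $|\nabla U|\le C(K)$ on the disc of radius $1/2$.

**(F5)** ([16, Theorems 4.2 and 5.1].) Consider a nonexplosive diffusion. Suppose that for some $t>0$ the kernel $P_t$ dominates, on each compact set, a fixed nonzero measure. Suppose also that a continuous function, bounded below, has drift at most $-\epsilon<0$ outside a compact set and bounded above on that set. Then there is a unique invariant probability, and the transition laws converge to it in total variation from every state.

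### A.3. A gradient estimate

**Lemma A.2.** *If $|\partial_2U|\le K$ and $|\sum a_{ij}U_{ij}|\le K(1+|\nabla U|^2)$, then the conclusion of (F3) holds.*

*Proof.* By (F3), it suffices to bound $\max_z(1-|z|)|\nabla U(z)|$. Suppose that these maxima, attained at points $z_n$, tend to infinity along a sequence $U_n$. Put $M_n=|\nabla U_n(z_n)|$ and $V_n(z)=U_n(z_n+z/M_n)$. On discs whose radii tend to infinity we have
$$|V_n|\le K,\qquad |\nabla V_n|\le2,\qquad |\nabla V_n(0)|=1,\qquad |\partial_2V_n|\le K/M_n,$$
and, with the rescaled coefficients,
$$\Big|\sum a^n_{ij}\,\partial_{ij}V_n\Big|\le K|\nabla V_n|^2+K/M_n^2 .$$
Write $z=(s,t)$. By (F3), a subsequence converges in $C^1_{\rm loc}$ to a bounded function $V(s)$ with $|V'(0)|=1$. The functions $E_n=\exp(K^2V_n)$ satisfy $\sum a^n_{ij}\partial_{ij}E_n\ge-o(1)$.

We claim that $E=\exp(K^2V)$ is convex. Otherwise there are a compact interval and a quadratic polynomial $p$ with $p''<0$, such that the maximum of $E-p$ on the interval exceeds its values at both ends. For $\delta>0$ and large $n$, the function $E_n-p(s)-\delta t^2$ then has an interior maximum on the product of this interval with $[-1,1]$. At that point
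$$-o(1)\le p''/K+2\delta K,$$
which is false for small $\delta$ and large $n$.

A bounded convex function on $\mathbb R$ is constant. This contradicts $|V'(0)|=1$. ∎
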